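# What Does Averaged Automatic Differentiation Compute? Smoothing and Subcubic Stationarity Rates for Norm-Bounded ReLU Networks with Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

For general Lipschitz functions, the best dimension-free bound for finding a $(\delta,\varepsilon)$-stationary point is of order $\delta^{-1}\varepsilon^{-3}$ gradient evaluations. A recent lower bound shows that zero-respecting algorithms cannot improve it, even with exact gradients. We prove a faster rate for norm-bounded deep ReLU networks that have bias parameters and no maxpools.

We first show that averaging the loss of such a network over one line segment, in a suitable direction of the biases, gives a function with a Lipschitz gradient in all parameters on any prescribed bounded region. We then give a version that uses finitely many calls to automatic differentiation (AD), with constants independent of the width, the input dimension, and the number of examples.

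This yields an algorithm that, for $\delta\le\varepsilon$, finds a $(\delta,\varepsilon)$-stationary point with $\tilde O(\delta^{-1}\varepsilon^{-9/4})$ full-batch calls to AD in expectation. A deterministic variant uses $\tilde O(\delta^{-1}\varepsilon^{-5/2})$ calls. These rates assume bounded inputs, a Lipschitz and smooth analytic loss, and norm bounds near the initial sublevel set. Their constants can be exponential in the depth.

## 1 Introduction

Neural networks are trained with the output of automatic differentiation, although activation functions such as ReLU make the training loss non-differentiable. This output is a conservative gradient (Bolte and Pauwels, 2021). Park et al. (2024) proved that it is even a Clarke subderivative, at every parameter value and for every minibatch, if the network has bias parameters and no maxpools and the proxy derivatives are chosen consistently. Such results connect AD to the asymptotic convergence theory of subgradient methods (Davis et al., 2020). They do not say how many calls to AD are needed to optimize a network.

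That question is usually studied by treating the loss as an arbitrary Lipschitz function. The goal is a $(\delta,\varepsilon)$-stationary point: a point at which some convex combination of subderivatives taken within distance $\delta$ has norm at most $\varepsilon$ (Goldstein, 1977). Randomized algorithms find one with $\tilde O(\delta^{-1}\varepsilon^{-3})$ calls, independently of the dimension (Zhang et al., 2020; Davis et al., 2022; Cutkosky et al., 2023).

At this level of generality there are three barriers.

- The cubic rate is optimal for zero-respecting algorithms, even with exact gradients (Kornowski, 2026a).
- Deterministic algorithms have no dimension-free rate (Jordan et al., 2023), and exponential lower bounds for them are now known (Kornowski, 2026b; Ding and Yuan, 2026).
- Randomized smoothing loses the square root of the dimension (Duchi et al., 2012), and efficient black-box smoothing cannot avoid a dependence on the dimension (Kornowski and Shamir, 2022).

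ReLU networks are a principal motivation for this theory, so it matters whether the barriers apply to them. We show that the bias parameters which make AD correct also allow norm-bounded networks to avoid all three.

Table 1: Dimension-free complexity of finding a $(\delta,\varepsilon)$-stationary point, omitting logarithms and other problem parameters.

| Reference | Objective | Deterministic? | Calls |
|---|---|---|---|
| Zhang et al. (2020); Davis et al. (2022) | Lipschitz | no | $O(\delta^{-1}\varepsilon^{-3})$ |
| Kornowski (2026a) | Lipschitz | no | $\Omega(\delta^{-1}\varepsilon^{-3})$ * |
| Jordan et al. (2023) | Lipschitz | yes | impossible |
| Kong and Lewis (2022) | difference of convex | yes | $O(\delta^{-1}\varepsilon^{-4})$ † |
| Theorem 4(i) | networks ‡ | no | $O(\delta^{-1}\varepsilon^{-9/4})$ |
| Theorem 4(ii) | networks ‡ | yes | $O(\delta^{-1}\varepsilon^{-5/2})$ |

\* For zero-respecting algorithms, in a parameter range that includes $\delta\asymp\varepsilon$.
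† With a directional subgradient oracle.
‡ Under Condition 2 and norm bounds near the initial sublevel set, for $\delta\le\varepsilon$.

**Contributions.** We study the average of the outputs of AD at $K$ equally spaced points of a segment of length at most $\rho$, along which only the biases change.

- Theorem 1 covers every network in the correctness theorem of Park et al. (2024, Theorem 6). On any bounded region, a single direction makes the line average of the loss $O(1/\rho)$-smooth, with a constant depending on the network and the region. Lemma 2 shows that this can fail without biases or with a maxpool.
- Theorem 3 treats fully-connected, convolutional, and residual networks with biases and no maxpools. Under norm bounds, the averaged output of AD changes by $O(1/K+\|w-w'\|/\rho)$ between parameters $w$ and $w'$. The constant does not depend on the width, and the direction is computed from the weights alone.
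- Theorem 4 derives the rates in Table 1 for this class. At $\delta=\varepsilon$ they are $\tilde O(\varepsilon^{-13/4})$ and $\tilde O(\varepsilon^{-7/2})$, compared with $\varepsilon^{-4}$ for Lipschitz functions. Corollary 5 shows that weight decay supplies the required norm bounds at any fixed depth.

To our knowledge, no dimension-free rate below the cubic one was known for deep ReLU networks. We do not prove that our exponents are optimal.

**Organization.** Section 2 defines the networks and the averaging procedure. Section 3 states the results and explains their proofs, and Section 4 concludes. Complete proofs are in Appendices A–D, and Appendix E discusses the origin of the techniques.

## 2 Problem setup and notations

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or of a tuple of matrices, and $\|\cdot\|_{\rm op}$ for the spectral norm. Absolute values, positive and negative parts, inequalities, and the product $\odot$ act entrywise. The vector $\mathbf 1_O$ is the indicator of a set $O$.

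For a locally Lipschitz $f$, let $\partial f(w)$ be the Clarke subdifferential (Clarke, 1990), and let

$$\partial_\delta f(w)\triangleq\operatorname{conv}\bigcup_{\|w'-w\|\le\delta}\partial f(w').$$

This set is compact. The point $w$ is *$(\delta,\varepsilon)$-stationary* if $\partial_\delta f(w)$ contains a vector of norm at most $\varepsilon$.

### 2.2 Neural networks

Throughout, the objective is $f(w)=\Psi(w)+r(w)$. Here $\Psi$ is the loss of a network on a fixed training set $X$, and $r$ is any function with a $1$-Lipschitz gradient, such as a weight decay term.

An activation function is *piecewise-analytic* if it is continuous and $\mathbb R$ splits into finitely many nondegenerate intervals, on each of which it agrees with a function analytic on $\mathbb R$. Our first class is the one that Park et al. (2024) describe as having shared bias parameters and only trivial maxpools.

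**Condition 1.** *The parameters are $w=(u_1,b_1,\dots,u_L,b_L)$, and*

$$z_0=X,\qquad y_l=g_l(z_0,\dots,z_{l-1},u_l)+E_lb_l,\qquad z_l=\sigma_l(y_l),\qquad \Psi=\ell(z_L).$$

*The maps $g_l$ and $\ell$ are analytic, and $\sigma_l$ is a piecewise-analytic function applied entrywise. Each $E_l$ is a $0/1$ matrix. If $\sigma_l$ is not differentiable, every row of $E_l$ contains exactly one $1$.*

To state bounds that do not depend on the width, we need a more concrete class. We stack the $N$ channels of all layers as the rows of one matrix. Its $P$ columns index the examples or, in a convolutional network, pairs of an example and a position.

**Condition 2.** *The pre-activations $Y\in\mathbb R^{N\times P}$ and activations $Z\in\mathbb R^{N\times P}$ satisfy*

$$Y=\sum_{m=1}^{\kappa}(A_mZ+U_mX)\Pi_m+b\mathbf 1^\top,\qquad Z_{ip}=\sigma_i(Y_{ip}),\qquad \Psi=\sum_{p=1}^P\pi_p\,\ell_p(Y_{O,p}).\tag{1}$$

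*The following requirements hold.*

1. *Each $A_m$ is strictly lower triangular. The parameter $w$ consists of all entries of $b$ and any chosen entries of $A=(A_m)_m$ and $U=(U_m)_m$. The other entries are frozen.*
2. *Each $\Pi_m$ is a fixed nonnegative matrix with column sums at most $1$. Every column of $X$ has norm at most $1$.*
3. *Each $\sigma_i$ is piecewise-analytic with $\sigma_i(0)=0$. Its left derivative takes values in $[0,1]$ and has total variation at most $2$.*
4. *The set $O\neq\emptyset$ consists of output channels, whose activation is the identity. The vector $\pi$ is a probability vector. Each $\ell_p:\mathbb R^{O}\to\mathbb R$ is analytic, its partial derivatives lie in $[-1,1]$, and its gradient is $1$-Lipschitz.*

A fully-connected network has $\kappa=1$ and $\Pi_1=I$. In a convolutional network, the matrices $\Pi_m$ implement shifts, strides, and average pooling, and $\kappa$ is the total number of kernel positions over the layers. Skip connections are frozen identity blocks.

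The admissible activations include ReLU, LeakyReLU, ReLU6, HardTanh, and tanh. The admissible losses include the logistic and cross-entropy losses. Treating each channel as its own layer shows that Condition 2 is a special case of Condition 1.

We measure the size of the weights through

$$A^{\pm}\triangleq\sum_m(A_m)^{\pm},\qquad \bar A\triangleq A^++A^-,\qquad M\triangleq(I-\bar A)^{-1}=\sum_{j\ge0}\bar A^j .$$

The entry $M_{ij}$ is the total absolute weight of the paths from channel $j$ to channel $i$. For $R\ge1$, define

$$\mathcal W_R\triangleq\{w:\ \|M\|_{\rm op}\le R,\ \ \|(U,b)\|\le R,\ \ \|\nabla r(w)\|\le R\}.$$

A network has *depth at most $L$* if $\bar A^L=0$ for all $w$. In that case $\|M\|_{\rm op}\le\sum_{j<L}(\sqrt\kappa\|A\|)^j$, whatever the width.

### 2.3 Automatic differentiation

For each activation $\sigma$, AD uses the proxy derivative

$$\sigma^\bullet\triangleq\lambda D^-\sigma+(1-\lambda)D^+\sigma,$$

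where $D^\pm$ are the one-sided derivatives and $\lambda\in[0,1]$ is fixed within a layer. This includes the usual convention $\mathrm{ReLU}^\bullet(0)=0$. Let $D(w)$ be the result of applying the chain rule to $f$ with these proxies. One *call to AD* returns $f(w)$ and $D(w)$ in exact arithmetic.

Theorem 6 of Park et al. (2024) states that, under Condition 1 and with these proxies, AD applied to $\Psi$ returns an element of $\partial\Psi(w)$ for every $w$. Since $r$ is continuously differentiable, it follows that

$$D(w)\in\partial f(w)\qquad\text{for all }w.\tag{2}$$

Given $\rho\in(0,1]$, $K\in\mathbb N$, and a direction $v(w)$, we define the *averaged loss* and *averaged AD* by

$$F(w)\triangleq\frac1K\sum_{k=1}^Kf\Big(w+\frac{k\rho}Kv(w)\Big),\qquad G(w)\triangleq\frac1K\sum_{k=1}^KD\Big(w+\frac{k\rho}Kv(w)\Big).\tag{3}$$

Both are obtained from $K$ calls to AD. By Eq. (2), $G(w)\in\partial_\rho f(w)$ whenever $\|v(w)\|\le1$.

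## 3 Main results

### 3.1 Smoothing for networks satisfying Condition 1

Our first result shows that averaging in one direction removes the non-differentiability in every direction.

**Theorem 1.** *Suppose that Condition 1 holds, and let $\mathcal W$ be a bounded open convex set. There exist $\Lambda<\infty$ and a constant vector $v$, supported on the biases and with $\|v\|\le1$, such that*

$$\|G(w)-G(w')\|\le\Lambda\Big(\frac1K+\frac{\|w-w'\|}{\rho}\Big)\tag{4}$$

*for all $\rho\in(0,1]$, $K\in\mathbb N$, and $w,w'\in\mathcal W$. Moreover, the function*

$$F_\infty(w)\triangleq\frac1\rho\int_0^\rho f(w+\xi v)\,d\xi$$

*is differentiable on $\mathcal W$, its gradient is $(\Lambda/\rho)$-Lipschitz, and $\nabla F_\infty(w)\in\partial_\rho f(w)$.*

To prove Theorem 1, we raise the biases of each layer fast enough to dominate the changes arriving from earlier layers. The input of every non-differentiable neuron then increases strictly along the segment. Hence each neuron is close to a kink at only a few of the $K$ points, and a small change of $w$ can switch it only at those points.

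The argument needs both the biases and the absence of maxpools.

**Lemma 2.** *There is a ReLU network without bias parameters, and a network with a shared bias and one maxpool, both with analytic pre-activations, that have the following property. For every $v$ with $\|v\|\le1$ and every $\rho\in(0,1]$, the function $F_\infty$ fails to have a Lipschitz gradient on the open ball of radius $2$.*

### 3.2 Width-free smoothing for networks satisfying Condition 2

The direction in Theorem 1 moves all biases of a layer equally, so its constant deteriorates with the width. We avoid this by giving each channel a minimum speed proportional to its influence on the outputs. Define

$$c\triangleq M^\top\mathbf 1_O,\qquad \bar c\triangleq Mc,\qquad \omega\triangleq R^2\sqrt{|O|},\qquad v(w)\triangleq\frac{A^-\bar c+c}{\omega}.\tag{5}$$

We regard $v(w)$ as a parameter vector that vanishes outside the biases. Computing it takes two triangular solves and does not involve the data.

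**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that Condition 2 holds. Let $R\ge1$, $\Lambda=C(R\kappa|O|)^C$, $\rho\in(0,1]$, and $K\in\mathbb N$, and let $v$ be given by Eq. (5). Whenever the segment $[w,w']$ lies in $\mathcal W_R$:*

*(a) $G(w)\in\partial_\rho f(w)$, $\ \|G(w)\|\le\Lambda$, and $|F(w)-f(w)|\le\Lambda\rho$;*

*(b) Eq. (4) holds;*

*(c) $\displaystyle\Big|F(w')-F(w)-\int_0^1\big\langle G(w+s(w'-w)),\,w'-w\big\rangle\,ds\Big|\le\Lambda\rho\,\|w'-w\|$.*

Thus $G$ behaves like the gradient of a $(\Lambda/\rho)$-smooth function, up to jumps of size $\Lambda/K$. The error in (c) arises because $v$ varies with $w$. The constant is independent of $N$, $P$, and the input dimension.

The proof rests on a cancellation. The backpropagated signal in channel $i$ has total size at most $c_i$. Along $v$, the pre-activations of that channel increase at speed at least $c_i/\omega$. The fraction of the segment on which a perturbation can switch one of its neurons is therefore proportional to $1/c_i$. The two factors cancel, and the remaining sum over channels is bounded by the Cauchy–Schwarz inequality.

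### 3.3 Finding stationary points

Algorithm 1 works in phases around a center $x$. Within a phase, it adds outputs of averaged AD to a running sum. A line search makes each new term have little positive correlation with that sum, and each large term is used for a gradient step. Consequently, either the averaged loss decreases substantially, or the mean of the terms is likely to be small and to certify stationarity.

Given $\delta,\varepsilon\in(0,1]$ and the constant $\Lambda$ of Theorem 3, set

$$\eta=\frac{\varepsilon}{50},\qquad \rho=\min\Big\{\frac\delta2,\frac\eta\Lambda\Big\},\qquad H=\frac\Lambda\rho,\qquad T=\Big\lceil\sqrt{H\delta/\eta}\,\Big\rceil.\tag{6}$$

The *randomized version* uses $K=\lceil\Lambda/(\eta\sqrt T)\rceil$. The *deterministic version* uses $K=\lceil\Lambda/\eta\rceil$. In both versions, let $\nu=\Lambda/K$.

**Algorithm 1** Descent with averaged AD

```
 1: x ← w₀
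 2: Start a phase: x₁ ← x, m₀ ← 0
 3: for t = 1, …, T do
 4:    e_t ← −m_{t−1}/‖m_{t−1}‖    (a fixed unit vector if m_{t−1} = 0)
 5:    Define φ(s) = F(x_t + s e_t) + η s
 6:    if φ(δ/4) ≤ φ(0) then x ← x_t + (δ/4) e_t and go to Line 2
 7:    Bisect [0, δ/4] to obtain [α, β] with β − α ≤ ρ/K and φ(α) ≤ φ(0) < φ(β)
 8:    s_t ← a uniform sample from [α, β]    (deterministic version: s_t ← α)
 9:    g_t ← G(x_t + s_t e_t),  m_t ← m_{t−1} + g_t,  x_{t+1} ← x_t + α e_t
10:    if ‖g_t‖ ≥ 8ν + 4η then x_{t+1} ← x_{t+1} − g_t/(2H)
11:    if F(x_{t+1}) ≤ F(x) − ηδ/4 then x ← x_{t+1} and go to Line 2
12: end for
13: if ‖m_T‖ ≤ εT then return x, else go to Line 2
```

**Theorem 4.** *Suppose that Condition 2 holds, and let $\delta,\varepsilon\in(0,1]$ and $f(w_0)-\inf f\le\Delta$. Assume that $\mathcal W_R$ contains the closed $\delta$-ball around every $w$ with $f(w)\le f(w_0)+\varepsilon$. Let $\theta=\max\{1,\delta/\varepsilon\}$.*

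*Every point $\hat w$ returned by Algorithm 1 is $(\delta,\varepsilon)$-stationary for $f$ and satisfies $f(\hat w)\le f(w_0)+\varepsilon$. For a constant $C'$ bounded by a fixed polynomial in $R\kappa|O|$, the number of calls to AD is at most*

*(i) $\displaystyle C'\,\frac{(\Delta+\delta)\,\theta^{1/4}}{\delta\,\varepsilon^{9/4}}\log\frac2\varepsilon$ in expectation for the randomized version;*

*(ii) $\displaystyle C'\,\frac{(\Delta+\delta)\,\theta^{1/2}}{\delta\,\varepsilon^{5/2}}\log\frac2\varepsilon$ for the deterministic version.*

The guarantee concerns the original loss $f$. The bound on $f(\hat w)$ matters because networks often have trivial stationary points, at which all hidden neurons are inactive.

The exponents arise as follows when $\delta\le\varepsilon$. There are about $1/(\delta\varepsilon)$ phases, each with $T\approx\varepsilon^{-1/2}$ iterations. The randomized version tolerates jumps of size $\varepsilon\sqrt T$ in $G$, so $K\approx\varepsilon^{-3/4}$ suffices. The deterministic version needs jumps of size $\varepsilon$, so $K\approx\varepsilon^{-1}$.

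With weight decay, the assumption on the sublevel set holds automatically.

**Corollary 5.** *Suppose that Condition 2 holds with depth at most $L$, all frozen weights equal to zero, and nonnegative losses $\ell_p$. Let $r(w)=\mu\|w\|^2/2$ with $\mu\in(0,1]$, and let $f(w_0)\le\Delta$.*

*For $\varepsilon\in(0,1]$, an $(\varepsilon,\varepsilon)$-stationary point $\hat w$ with $f(\hat w)\le f(w_0)+\varepsilon$ can be found with $O(\varepsilon^{-13/4}\log(2/\varepsilon))$ calls to AD in expectation, or with $O(\varepsilon^{-7/2}\log(2/\varepsilon))$ calls deterministically. The constants depend only on $L$, $\kappa$, $|O|$, $\mu$, and $\Delta$.*

## 4 Conclusion

In a network with biases and no maxpools, one direction crosses all kinks transversally on any bounded region. Averaging AD in that direction smooths the loss (Theorem 1), and under Condition 2 and norm bounds it does so with no loss in the width (Theorem 3). This gives dimension-free stationarity rates below the cubic rate of general Lipschitz optimization, including a deterministic one (Theorem 4).

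The results have limits. They use exact full-batch gradients. The bound $R$ can be exponential in the depth, and it grows with the width under common random initializations. We have not determined the optimal exponent. We also have not shown that the cubic rate is necessary for networks with maxpools or without biases: Lemma 2 only shows that line averaging can fail for them.

## A Technical lemmas

The first lemma is a special case of the conservativity of AD (Bolte and Pauwels, 2021).

**Lemma 6.** *Under Condition 1, every Lipschitz curve $\gamma$ in parameter space satisfies $(f\circ\gamma)'(s)=\langle D(\gamma(s)),\gamma'(s)\rangle$ for almost every $s$.*

*Proof.* Let $y(s)$ be a pre-activation along the curve. It is locally Lipschitz, so $y'=0$ almost everywhere on the preimage of the finitely many kinks of its activation $\sigma$. Wherever $y'=0$, we also have $(\sigma\circ y)'=0$. Away from the kinks, the ordinary chain rule applies. Hence $(\sigma\circ y)'=\sigma^\bullet(y)y'$ almost everywhere, and the claim follows by induction over the layers. □

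**Lemma 7.** *Let $\psi$ have total variation at most $V$ on an interval containing $y_1,\dots,y_K$ and $y_1',\dots,y_K'$. If $y_{k+1}-y_k\ge\gamma>0$ and $|y_k-y_k'|\le d$ for all $k$, then*

$$\sum_{k=1}^K|\psi(y_k)-\psi(y_k')|\le V\Big(1+\frac{2d}\gamma\Big).$$

*Proof.* Let $j=\lfloor2d/\gamma\rfloor+1$. Within each residue class of $k$ modulo $j$, the intervals $[y_k-d,y_k+d]$ are disjoint. Each of the $j$ classes therefore contributes at most $V$. □

## B Proofs of results in Section 3.1

### B.1 Proof of Theorem 1

Let $\mathcal W'$ be the closed $1$-neighborhood of $\mathcal W$. Let $\Gamma$ be a common Lipschitz constant on $\mathcal W'$ of the maps $w\mapsto y_l(w)$ and $w\mapsto y_l(w)-E_lb_l$. Let $\mathcal N$ be the set of layers whose activation is not differentiable.

**Step 1: the direction.** For $l\in\mathcal N$, let $v$ equal $a_l>0$ on every coordinate of $b_l$, and let $v$ vanish elsewhere. Write $v_{<l}$ for the part of $v$ in the layers before $l$. Choose the $a_l$ successively so that $a_l\ge2\Gamma\|v_{<l}\|$. These inequalities are homogeneous, so we may rescale to obtain $\|v\|\le1$.

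Fix $w\in\mathcal W$, $l\in\mathcal N$, and $0\le\xi<\xi'\le1$. Between $w+\xi v$ and $w+\xi'v$, each coordinate of $E_lb_l$ increases by $(\xi'-\xi)a_l$. The remainder $y_l-E_lb_l$ is affected only by $v_{<l}$, so it changes by at most $(\xi'-\xi)\Gamma\|v_{<l}\|$. Thus

$$y_{l,i}(w+\xi'v)-y_{l,i}(w+\xi v)\ge(\xi'-\xi)\,a_l/2\qquad\text{for all }i.\tag{7}$$

**Step 2: finite averages.** The vector $D(w)-\nabla r(w)$ is an analytic function of the parameters, the activations, and the proxy derivatives, all of which are bounded on $\mathcal W'$. For $l\notin\mathcal N$, the proxy $\sigma_l^\bullet=\sigma_l'$ is locally Lipschitz. Hence there is $C_1$ such that, for $x,x'\in\mathcal W'$,

$$\|D(x)-D(x')\|\le C_1\|x-x'\|+C_1\sum_{l\in\mathcal N}\sum_i\big|\sigma_l^\bullet(y_{l,i}(x))-\sigma_l^\bullet(y_{l,i}(x'))\big|.$$

Average this inequality over the pairs $x=w+(k\rho/K)v$ and $x'=w'+(k\rho/K)v$. Each $\sigma_l^\bullet$ has finite variation $V_l$ on a compact interval containing all pre-activations. By Eq. (7), Lemma 7 applies with $\gamma=\rho a_l/(2K)$ and $d=\Gamma\|w-w'\|$. The average of the $(l,i)$-th summand is therefore at most

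$$V_l\Big(\frac1K+\frac{4\Gamma\|w-w'\|}{\rho a_l}\Big).$$

Summing and using $\rho\le1$ proves Eq. (4).

**Step 3: the limit.** By Eq. (7), the bounded function $\xi\mapsto D(w+\xi v)$ has finitely many discontinuities on $[0,\rho]$. Its Riemann sums $G(w)$ therefore converge to a limit $G_\infty(w)$ as $K\to\infty$. This limit belongs to the closed set $\partial_\rho f(w)$, and it is $(\Lambda/\rho)$-Lipschitz in $w$ by Eq. (4).

Since $v$ is constant, Lemma 6 gives

$$F(w')-F(w)=\int_0^1\langle G(w+s(w'-w)),\,w'-w\rangle\,ds$$

for every $K$. By dominated convergence, the same identity holds for $F_\infty$ and $G_\infty$. As $G_\infty$ is continuous, it is the gradient of $F_\infty$. □

### B.2 Proof of Lemma 2

Take $r=0$ and $u\in\mathbb R^2$. The first network computes $f=\mathrm{ReLU}(\|u\|^2-1)$. The second has pre-activations $(\|u\|^2-1+b,\ b,\ b)$. It takes the maximum of the first two and subtracts the third, so it computes the same function.

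If the $u$-component of $v$ is zero, then $F_\infty=f$, which is not differentiable on the unit circle. Otherwise, rotate coordinates so that the $u$-component of $\rho v$ is $(2a,0)$ with $0<a\le1/2$. At $u=(-a,s)$, with $s$ sufficiently close to $1$,

$$F_\infty=\frac1{2a}\int_{-a}^a(t^2+s^2-1)^+\,dt=\frac{a^2}3+s^2-1+\frac2{3a}\big((1-s^2)^+\big)^{3/2}.$$

The derivative of this expression is not Lipschitz near $s=1$. □

## C Proofs of results in Section 3.2

In Appendices C and D, $a\lesssim b$ means $a\le C(R\kappa|O|)^Cb$ for an absolute constant $C$. We abbreviate

$$\mathcal AZ=\sum_mA_mZ\Pi_m,\qquad \mathcal UX=\sum_mU_mX\Pi_m.$$

Under Condition 2, each $\sigma_i$ is nondecreasing and $1$-Lipschitz. Its proxy $\sigma_i^\bullet$ takes values in $[0,1]$ and has total variation at most $2$.

### C.1 Properties of the direction

**Lemma 8.** *For $w,w'\in\mathcal W_R$, we have $\|v(w)\|\le1$ and $\|v(w)-v(w')\|\lesssim\|w-w'\|$. Let $Y(\xi)$ denote the pre-activations at $w+\xi v(w)$. For $\xi<\xi'$ and all $i,p$,*

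$$\frac{\xi'-\xi}\omega\,c_i\ \le\ Y_{ip}(\xi')-Y_{ip}(\xi)\ \le\ \frac{\xi'-\xi}\omega\,\bar c_i.\tag{8}$$

*Proof.* Since $\bar c=\bar A\bar c+c$, we have $0\le A^-\bar c+c\le\bar c$. Also $\|\bar c\|\le R^2\sqrt{|O|}=\omega$. This proves $\|v(w)\|\le1$.

Use primes for quantities at $w'$. Both $\|\bar A-\bar A'\|_{\rm op}$ and $\|A^--A'^-\|_{\rm op}$ are at most $\sqrt\kappa\|w-w'\|$, and $M-M'=M(\bar A-\bar A')M'$. Moreover, $\|A^-\|_{\rm op}\le R$ because $0\le A^-\le M$. The Lipschitz bound now follows from the formula $\omega v=(A^-M+I)M^\top\mathbf 1_O$.

We prove Eq. (8) by induction on $i$. Put $h=(\xi'-\xi)/\omega$. For $j<i$, the induction hypothesis shows that every entry in row $j$ of $Z(\xi')-Z(\xi)$ lies in $[0,h\bar c_j]$. This remains true after right multiplication by any $\Pi_m$. Hence the entries in row $i$ of $\mathcal A(Z(\xi')-Z(\xi))$ lie in

$$\big[-h(A^-\bar c)_i,\ h(A^+\bar c)_i\big].$$

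The bias adds $h(A^-\bar c+c)_i$, which moves this interval to $[hc_i,h\bar c_i]$. □

### C.2 Bounds that are uniform along the segment

For a bounded family of $N\times P$ matrices $J(\xi)$, indexed by $\xi\in[0,1]$, define

$$[J]_i\triangleq\sup_{\xi,p}|J_{ip}(\xi)|,\qquad\|J\|_*\triangleq\|[J]\|.$$

**Lemma 9.** *For arbitrary tuples $A$ and $U$,*

$$[\mathcal AJ]\le\bar A[J],\qquad\|\mathcal AJ\|_*\le\sqrt\kappa\,\|A\|\,\|J\|_*,\qquad\|\mathcal UX\|_*\le\sqrt\kappa\,\|U\|.$$

*If $\mathcal A$ comes from a point of $\mathcal W_R$, and $Q=\mathcal A\tilde Q+J$ with $|\tilde Q|\le|Q|$, then $\|Q\|_*\le R\|J\|_*$.*

*Proof.* Each column of $J\Pi_m$ is a nonnegative combination of columns of $J$ with total weight at most $1$. This gives the first bound. The second follows from $\|\bar A\|_{\rm op}\le\sqrt\kappa\|A\|$.

The columns of $X\Pi_m$ have norm at most $1$. So $[\mathcal UX]_i$ is at most the sum over $m$ of the norms of the $i$-th rows of $U_m$, which gives the third bound.

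For the last claim, $(I-\bar A)[Q]\le[J]$. Multiplying by the nonnegative matrix $M$ gives $[Q]\le M[J]$. □

### C.3 Proof of Theorem 3

Let $h=\|w-w'\|$. Write $Y,Z$ for the pre-activations and activations at $w^\xi\triangleq w+\xi v(w)$, viewed as families in $\xi\in[0,1]$. Let $S_{ip}=\sigma_i^\bullet(Y_{ip})$. Primes denote the same quantities at $w'^\xi\triangleq w'+\xi v(w')$.

**Step 1: the forward pass.** Since $|Z|\le|Y|$, Eq. (1) and Lemma 9 give $\|Z\|_*\le\|Y\|_*\lesssim1$. The same holds at $w'$. Subtracting the two forward equations gives

$$Y-Y'=\mathcal A(Z-Z')+(\mathcal A-\mathcal A')Z'+(\mathcal U-\mathcal U')X+\big(b-b'+\xi(v(w)-v(w'))\big)\mathbf 1^\top.$$

Since $|Z-Z'|\le|Y-Y'|$, Lemmas 8 and 9 imply

$$\|Z-Z'\|_*\le\|Y-Y'\|_*\lesssim h.\tag{9}$$

**Step 2: parts (a) and (c).** Fix a unit vector $q=(\dot A,\dot U,\dot b)$ in parameter space. Forward-mode AD gives

$$\dot Y=\mathcal A(S\odot\dot Y)+\dot{\mathcal A}Z+\dot{\mathcal U}X+\dot b\mathbf 1^\top,\qquad \langle D(w^\xi),q\rangle=\langle\nabla\ell(Y),\dot Y\rangle+\langle\nabla r(w^\xi),q\rangle,\tag{10}$$

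where $\ell(Y)=\sum_p\pi_p\ell_p(Y_{O,p})$. Lemma 9 gives $\|\dot Y\|_*\lesssim1$, and likewise $\|\dot Y'\|_*\lesssim1$.

By Condition 2, $|\nabla\ell(Y)|\le\mathbf 1_O\pi^\top$. Also $\|\nabla r(w^\xi)\|\le R+1$. Therefore

$$\|D(w^\xi)\|\lesssim1\qquad\text{for all }w\in\mathcal W_R\text{ and }\xi\in[0,1].\tag{11}$$

This bounds $G$. Applying Lemma 6 to the curve $\xi\mapsto w^\xi$ gives $|F(w)-f(w)|\lesssim\rho$. The inclusion $G(w)\in\partial_\rho f(w)$ follows from Eq. (2) and $\|v(w)\|\le1$. This proves (a).

For (c), let $w_s=w+s(w'-w)$, and apply Lemma 6 to each curve $s\mapsto w_s+(k\rho/K)v(w_s)$. By Lemma 8, its velocity differs from $w'-w$ by a vector of norm $\lesssim\rho h$ almost everywhere. Using Eq. (11) and averaging over $k$ proves (c).

**Step 3: isolating the change in the proxies.** Let $E=\dot Y-\dot Y'$. From Eq. (10),

$$E=\mathcal A(S\odot E)+\mathcal A\big((S-S')\odot\dot Y'\big)+J,\qquad J\triangleq(\mathcal A-\mathcal A')(S'\odot\dot Y')+\dot{\mathcal A}(Z-Z').$$

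Lemma 9 and Eq. (9) give $\|J\|_*\lesssim h$. Let $\mathcal B$ be the operator $Q\mapsto\sum_m|A_m|Q\Pi_m$. Then

$$|E|\le\mathcal B|E|+\mathcal B\big(|S-S'|\odot|\dot Y'|\big)+|J|.\tag{12}$$

The adjoint $\mathcal B^*$ is nilpotent and preserves nonnegativity. Define the nonnegative matrix

$$\Omega\triangleq(I-\mathcal B^*)^{-1}(\mathbf 1_O\pi^\top).$$

It does not depend on $\xi$, and $\mathcal B^*\Omega\le\Omega$. Since $\Pi_m^\top\mathbf 1\le\mathbf 1$, its row sums satisfy $\Omega\mathbf 1\le\mathbf 1_O+\bar A^\top\Omega\mathbf 1$. Hence

$$\Omega\mathbf 1\le M^\top\mathbf 1_O=c.\tag{13}$$

Take the inner product of Eq. (12) with $\Omega$, and move the first term on the right to the left. This yields

$$|\langle\nabla\ell(Y),E\rangle|\le\langle\mathbf 1_O\pi^\top,|E|\rangle\le\big\langle\Omega,|S-S'|\odot|\dot Y'|\big\rangle+\langle\Omega,|J|\rangle.$$

The last term is at most $\|c\|\,\|J\|_*\lesssim h$.

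The smoothness of the losses gives

$$|\langle\nabla\ell(Y)-\nabla\ell(Y'),\dot Y'\rangle|\le\|Y-Y'\|_*\|\dot Y'\|_*\lesssim h.$$

Finally, $\|\nabla r(w^\xi)-\nabla r(w'^\xi)\|\lesssim h$. Combining these bounds with Eq. (10), we obtain

$$|\langle D(w^\xi)-D(w'^\xi),q\rangle|\lesssim h+\sum_{i,p}\Omega_{ip}\,\tau_i\,|S_{ip}(\xi)-S'_{ip}(\xi)|,\tag{14}$$

where $\tau=[\dot Y']$ does not depend on $\xi$ and satisfies $\|\tau\|\lesssim1$.

**Step 4: averaging.** Let $d=[Y-Y']$ and $\xi_k=k\rho/K$. By Eq. (13), channels with $c_i=0$ do not contribute to Eq. (14). For every other channel, Eq. (8) allows us to apply Lemma 7 with $V=2$ and $\gamma=\rho c_i/(K\omega)$:

$$\frac1K\sum_{k=1}^K|S_{ip}(\xi_k)-S'_{ip}(\xi_k)|\le\frac2K+\frac{4\omega d_i}{\rho c_i}.$$

Average Eq. (14) over the $\xi_k$ and use $\sum_p\Omega_{ip}\le c_i$. The factor $c_i$ cancels in the second term:

$$|\langle G(w)-G(w'),q\rangle|\lesssim h+\frac2K\langle c,\tau\rangle+\frac{4\omega}\rho\langle d,\tau\rangle\lesssim\frac1K+\frac h\rho.$$

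The last step uses the Cauchy–Schwarz inequality, $\|c\|\le R\sqrt{|O|}$, Eq. (9), and $\rho\le1$. Taking the supremum over unit vectors $q$ proves (b). □

## D Proofs of results in Section 3.3

By Eq. (6) and the choice of $K$, both versions of Algorithm 1 satisfy

$$\Lambda\rho\le\eta,\qquad H\rho/K=\nu,\qquad H\eta\delta\le\eta^2T^2,\qquad\nu\le\eta\sqrt T.\tag{15}$$

The deterministic version also satisfies $\nu\le\eta$. In this notation, Theorem 3(b) reads $\|G(w)-G(w')\|\le\nu+H\|w-w'\|$.

We call a phase *successful* if it ends at Line 6 or Line 11. We call it *wasted* if it reaches Line 13 and does not return.

### D.1 Analysis of one phase

**Lemma 10.** *Suppose that the closed $\delta$-ball around the center $x$ lies in $\mathcal W_R$.*

1. *A successful phase produces a center $x^+$ in this ball with $F(x^+)\le F(x)-\eta\delta/4$.*
2. *If the phase returns $x$, then $x$ is $(\delta,\varepsilon)$-stationary.*
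3. *The phase is wasted with probability at most $1/4$ in the randomized version, and never in the deterministic version.*

*Proof.* **Step 1: descent and locality.** We show by induction that, at the start of iteration $t$,

$$F(x)-\eta\delta/4<F(x_t)\le F(x)-\eta\|x_t-x\|.\tag{16}$$

This holds for $t=1$. If it holds for $t$, then $\|x_t-x\|<\delta/4$, so the line search stays within distance $\delta/2$ of $x$. The step in Line 10 has length at most $\Lambda/(2H)=\rho/2\le\delta/4$. All segments considered in this iteration therefore lie in the $\delta$-ball, where Theorem 3 applies.

If the test in Line 6 succeeds, the new center has value at most $F(x_t)-\eta\delta/4\le F(x)-\eta\delta/4$. Otherwise, bisection preserves the inequalities $\varphi(\alpha)\le\varphi(0)<\varphi(\beta)$. The point $y=x_t+\alpha e_t$ then satisfies

$$F(y)\le F(x_t)-\eta\alpha.$$

Suppose that Line 10 takes a step, and let $h=\|g_t\|/(2H)$ be its length. The vector $g_t$ was evaluated within distance $\rho/K$ of $y$. Hence, at distance $s$ from $y$, the field $G$ differs from $g_t$ by at most $2\nu+Hs$. Theorem 3(c) gives

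$$F(x_{t+1})-F(y)\le-h\|g_t\|+2\nu h+\frac{Hh^2}2+\eta h\le-\frac{h\|g_t\|}2=-\frac{\|g_t\|^2}{4H},\tag{17}$$

where we used $2\nu+\eta\le\|g_t\|/4$. In particular, the decrease is at least $\eta h$.

The triangle inequality now gives the upper bound in Eq. (16) for $t+1$. The lower bound holds unless Line 11 ends the phase. This completes the induction and proves claim 1.

Each $g_t$ is evaluated within distance $\delta/2$ of $x$, and $\rho\le\delta/2$. Hence every $g_t$ belongs to $\partial_\delta f(x)$, and so does $m_T/T$. This proves claim 2.

**Step 2: the size of the terms.** Suppose that the phase reaches Line 13. Its total decrease is then less than $\eta\delta/4$. By Eq. (17), the iterations that take a gradient step contribute at most $H\eta\delta$ to $\sum_t\|g_t\|^2$. In every other iteration, $\|g_t\|<8\nu+4\eta\le12\eta\sqrt T$. By Eq. (15),

$$\sum_{t=1}^T\|g_t\|^2\le145\,\eta^2T^2.\tag{18}$$

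**Step 3: correlation with the running sum.** For an iteration that reaches Line 9, let

$$\bar g_t\triangleq\frac1{\beta-\alpha}\int_\alpha^\beta G(x_t+se_t)\,ds,\qquad\chi_t\triangleq\langle g_t-\bar g_t,e_t\rangle.$$

Set $\chi_t=0$ for all other $t\le T$. Since $\varphi(\beta)>\varphi(\alpha)$, Theorem 3(c) gives $\langle\bar g_t,e_t\rangle\ge-2\eta$. Since $\beta-\alpha\le\rho/K$, Theorem 3(b) gives $|\chi_t|\le2\nu$.

Let $\chi^*=\max_{t\le T}|\sum_{j\le t}\chi_j|$. In the deterministic version, $\chi^*\le2\nu T\le2\eta T$. In the randomized version, the $\chi_t$ are martingale differences, so Doob's maximal inequality gives

$$\Pr[\chi^*>4\eta T]\le\frac{4\nu^2T}{16\eta^2T^2}\le\frac14.$$

It remains to show that a phase with $\chi^*\le4\eta T$ is not wasted.

**Step 4: the norm of the sum.** Suppose that such a phase reaches Line 13, and let $B=13\eta T$. By Eq. (18), $\|g_t\|\le B$ for all $t$. The definition of $e_t$ gives

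$$\|m_t\|^2=\|m_{t-1}\|^2-2\|m_{t-1}\|\langle g_t,e_t\rangle+\|g_t\|^2.$$

Whenever $\|m_{t-1}\|\ge B$, the inequality $\sqrt{a^2+s}\le a+s/(2a)$ implies

$$\|m_t\|\le\|m_{t-1}\|+2\eta-\chi_t+\frac{\|g_t\|^2}{2B}.\tag{19}$$

Let $j\in\{0,\dots,T\}$ be the last index with $\|m_j\|<B$. If $j=T$, then $\|m_T\|<B\le\varepsilon T$. Otherwise $\|m_{j+1}\|\le2B$, and summing Eq. (19) from $j+2$ to $T$ gives

$$\|m_T\|\le2B+2\eta T+2\chi^*+\frac{145\eta^2T^2}{2B}\le(26+2+8+6)\,\eta T\le\varepsilon T.$$

In both cases the phase returns, which proves claim 3. □

### D.2 Proof of Theorem 4

We first check that Lemma 10 applies to every phase. It applies to the first one by assumption. If it has applied so far, then the current center $x$ lies in $\mathcal W_R$ and satisfies $F(x)\le F(w_0)$. By Theorem 3(a),

$$f(x)\le f(w_0)+2\Lambda\rho\le f(w_0)+\varepsilon.$$

The $\delta$-ball around $x$ therefore lies in $\mathcal W_R$, and the lemma applies again. This also proves both claims about $\hat w$.

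At every center, $F\ge\inf f-\Lambda\rho$. The number of successful phases is thus at most

$$n\triangleq\frac{4(\Delta+2\Lambda\rho)}{\eta\delta},\qquad\text{and}\qquad n+1\lesssim\frac{\Delta+\delta}{\delta\varepsilon}.$$

The deterministic version runs at most $n+1$ phases. In the randomized version, each phase is wasted with conditional probability at most $1/4$. Its expected number of phases is therefore at most $4(n+1)/3$.

By Eq. (6), $\delta/\rho\lesssim\theta\le1/\varepsilon$, $\ T\lesssim\sqrt{\theta/\varepsilon}$, and $K\lesssim1/\varepsilon$. Each iteration evaluates $F$ or $G$ at $O(1+\log(\delta K/\rho))\lesssim\log(2/\varepsilon)$ points. A phase thus uses $\lesssim TK\log(2/\varepsilon)$ calls to AD. For the randomized version,

$$TK\le T+\frac{\Lambda\sqrt T}\eta\lesssim\theta^{1/4}\varepsilon^{-5/4},$$

where we used $T\lesssim1/\varepsilon$. For the deterministic version, $TK\lesssim\theta^{1/2}\varepsilon^{-3/2}$. Multiplying by the number of phases proves (i) and (ii). □

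### D.3 Proof of Corollary 5

Since $f(w)\ge\mu\|w\|^2/2$, every point within distance $\varepsilon$ of the set $\{f\le f(w_0)+\varepsilon\}$ has norm at most

$$R_0=1+\sqrt{2(\Delta+1)/\mu}.$$

At such a point, $\|A\|$, $\|(U,b)\|$, and $\|\nabla r\|$ are at most $R_0$. The point therefore belongs to $\mathcal W_R$ with $R=L(\sqrt\kappa R_0)^L$. Also $\inf f\ge0$. Apply Theorem 4 with $\delta=\varepsilon$. □

## E Discussion on prior techniques

**Bias perturbations.** Park et al. (2024) establish Eq. (2) by perturbing biases at separated scales, with larger perturbations in later layers. The direction in Theorem 1 is a finite-size version of their construction. The additional ingredient in Theorem 3 is Eq. (5), which matches each channel's speed to its backpropagated weight. Measuring networks through absolute path weights is familiar from generalization theory (Neyshabur et al., 2015).

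**Smoothing.** In numerical integration, removing a kink by integrating over one variable that crosses it monotonically is called preintegration (Griewank et al., 2018). The square-root singularity in Lemma 2 is the failure mechanism studied by Gilbert et al. (2022). Our contribution is to produce one such direction for all nested kinks and all examples simultaneously, with width-free bounds. Jordan et al. (2023) take a different approach: they replace the gates of a given circuit by smooth ones, obtaining a smoothness bound exponential in the circuit size.

**The algorithm.** Alternating between descent and the construction of a short convex combination follows Goldstein (1977) and Zhang et al. (2020). Bisection is used for this purpose by Davis et al. (2022), Kong and Lewis (2022), and Jordan et al. (2023). Combining gradient steps with a search that controls the correlation with a running sum of gradients comes from the conjugate gradient methods of Nemirovski and Yudin (1983).

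Our rates are consistent with the lower bound of Kornowski (2026a), which concerns all Lipschitz functions. Algorithm 1 exploits the architecture of the network through the direction $v$.
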